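\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\opt}{\mathop{\mathrm{opt}}}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\vopt}{\mathcal{V}}

\title{A short convergence proof for Tropical Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tropical Dynamic Programming, due to Akian, Chancelier and Tran, approximates
the value functions of a deterministic multistage optimization problem by
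suprema or infima of basic functions selected at random points. Its authors
showed that the approximations are almost surely exact in the limit on the
accumulation sets of the draws, provided that these sets satisfy an optimality
condition.

We give a shorter proof of this theorem, for the same abstract Bellman operators
and for upper and lower approximations at once. The error at a fixed state is
bounded by the error of a single basic function selected nearby. One backward
induction shows that this bound tends to zero along a subsequence.
\end{abstract}

\section{Introduction}

Consider a system with states in $\X=\R^n$, controls in a set $\U$, dynamics
$f_t$, running costs $c_t$ and final cost $\psi$. For a given initial state
$x_0$, the associated \emph{multistage optimization problem} is
\begin{equation}\label{eq:problem}
 \inf_{u_0,\dots,u_{T-1}\in\U}\ \sum_{t=0}^{T-1}c_t(x_t,u_t)+\psi(x_T),
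 \qquad\text{where } x_{t+1}=f_t(x_t,u_t).
\end{equation}
In terms of the \emph{Bellman operators}
\begin{equation}\label{eq:operator}
 \B_t(\phi)(x)=\inf_{u\in\U}\big(c_t(x,u)+\phi(f_t(x,u))\big),
\end{equation}
its value is $V_0(x_0)$, where the \emph{value functions} are given by
\begin{equation}\label{eq:DP}
 V_T=\psi,\qquad V_t=\B_t(V_{t+1})\quad(0\le t<T).
\end{equation}

Solving~\eqref{eq:DP} on a grid is out of reach when $n$ is large. The
Stochastic Dual Dynamic Programming method of Pereira and Pinto~\cite{PP} avoids
grids by approximating $V_t$ from below with suprema of affine functions. The
min-plus method of Qu~\cite{Qu} works from above, with infima of quadratic
forms. Akian, Chancelier and Tran~\cite{ACT} brought versions of the two methods
into one algorithm, Tropical Dynamic Programming (TDP). Their main
result~\cite[Theorem~13]{ACT} gives conditions under which the limit $V_t^*$ of
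the approximations $V_t^k$ equals $V_t$ on the set $K_t^*$ where the supports of
the draws accumulate.

Their proof has four stages. An induction on $k$ shows that $V_t^k$ stays on one
side of $\B_t(V_{t+1}^k)$, and hence touches it at the last trial point. The
Arzel\`a--Ascoli theorem gives uniform convergence of both sequences on compact
sets. An argument combining uniform moduli of continuity with the randomness of
the draws shows that $V_t^*$ solves a restricted system of Bellman equations.
Finally, a uniqueness lemma for this system is proved, once for infima and once
for suprema.

Convergence of related algorithms is studied in~\cite{GLP,ACF,ACT2,AGLQ}, and
their complexity in~\cite{FL,Le}. Some of these proofs are short, notably that
of~\cite[Theorem~10]{ACT2}. However, they use the explicit form of the Bellman
operators and take the trial points along optimal trajectories of the current
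approximations. The theorem of~\cite{ACT} assumes neither, and we know of no
other proof of it.

In this note we fix one state $x\in K_t^*$ and compare $V_t(x)$ with \emph{one
basic function}, the function $\phi_t^{k+1}$ selected at the trial point
$x_t^k$. If $\omega_{t,x}$ is a common modulus of continuity at $x$, then
\[
 |V_t(x)-V_t^*(x)|\le|V_t(x)-\phi_t^{k+1}(x)|
 \le|V_t(x)-\B_t(V_{t+1}^{k+1})(x)|+2\,\omega_{t,x}(\|x-x_t^k\|).
\]
The first term on the right tends to zero by backward induction on $t$, and the
second does so along a subsequence. This has three consequences.

\noindent$\bullet$ The function $\phi_t^{k+1}$ touches $\B_t(V_{t+1}^{k+1})$ by
definition, and it is compared with $V_t$ directly. So the induction on $k$ and
the restricted Bellman equations are not needed.

\noindent$\bullet$ Since $x$ does not move, the Bellman images only have to
converge at one point. We need neither uniform moduli of continuity nor the
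Arzel\`a--Ascoli theorem. Dini's argument on nested compact sets is enough.

\noindent$\bullet$ Probability only serves to show that the points of $K_t^*$
are cluster points of the trial points. The rest of the proof concerns a single
run of the algorithm.

The ingredients have earlier sources. That a tight cut is almost tight nearby is
the principle of Kelley's method~\cite{Ke}; see~\cite[Lemma~1]{ACF} for
nonconvex Lipschitz cuts. The analysis of~\cite{Le} also does without comparing
$V_t^k$ and $\B_t(V_{t+1}^k)$ globally. From~\cite{ACT} we keep the reduction to
rational points (proof of Theorem~13 there), the inequalities in our
Lemma~\ref{lem:local} (proof of Proposition~10) and the way optimal sets are
combined with monotonicity (proof of Lemma~12). Our contribution is the shorter
route, and we use no result of these papers without proving it.

Section~\ref{sec:notations} describes the algorithm and its assumptions.
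Section~\ref{sec:convergence} proves the theorem. Appendix~\ref{app}, on which
the proof does not depend, discusses three points where the wording
of~\cite{ACT} has to be made precise.

\section{Notations and definitions}\label{sec:notations}

The framework is that of~\cite[Section~2]{ACT}. The time $t$ ranges over
$\ce{0,T}=\{0,\dots,T\}$, with $t<T$ whenever $\B_t$ appears.

\noindent$\bullet$ Functions map $\X$ to $\overline\R=[-\infty,+\infty]$, where
$-\infty+\infty=+\infty$. The function $\delta_K$ is $0$ on $K$ and $+\infty$
outside $K$.

\noindent$\bullet$ The $\B_t$ are maps from $\overline\R^{\X}$ to itself, not
necessarily of the form~\eqref{eq:operator}. The $V_t$ are defined
by~\eqref{eq:DP}, and $D_t$ is the set where $V_t$ is finite.

\noindent$\bullet$ The symbol $\opt$ stands for either $\sup$ or $\inf$. The
symbol $\preceq$ means $\le$ in the first case and $\ge$ in the second. For a
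set $F$ of functions, $\vopt_F=\opt_{\phi\in F}\phi$, taken pointwise.

\noindent$\bullet$ $\Fb_t\subset\Fbb_t$ are given sets of functions. The members
of $\Fb_t$ are the \emph{basic functions}.

\noindent$\bullet$ For a sequence of sets, $\limsup_kA^k$ consists of the limits
of sequences $a_j\in A^{k_j}$ with $k_j\to\infty$. We write $B(y,r)$ for an open
ball and $\mathbb B$ for the closed unit ball.

\begin{assumption}[Structural assumptions]\label{ass:structure}
The following properties hold for each $t$.
\begin{itemize}
\item[(a)] \textbf{Optima:} $\vopt_F\in\Fbb_t$ for every nonempty
 $F\subset\Fb_t$.
\item[(b)] \textbf{Limits:} if a sequence in $\Fbb_t$ converges to $\phi$ at
 each point of $D_t$, then $\phi\in\Fbb_t$.
\item[(c)] \textbf{Regularity:} the members of $\Fbb_t$ are finite on $D_t$. For
 each $x\in D_t$ there is a nondecreasing map
 $\omega_{t,x}:\R_+\to[0,+\infty]$, vanishing and continuous at $0$, such that
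 $|\phi(x)-\phi(y)|\le\omega_{t,x}(\|x-y\|)$ for all $\phi\in\Fbb_t$ and
 $y\in D_t$.
\item[(d)] \textbf{Final cost:} $\psi=\vopt_F$ for some nonempty
 $F\subset\Fb_T$.
\item[(e)] \textbf{Bellman images:} $\B_t(\Fbb_{t+1})\subset\Fbb_t$.
\item[(f)] \textbf{Order:} $\phi\le\chi$ implies $\B_t(\phi)\le\B_t(\chi)$.
\item[(g)] \textbf{Subhomogeneity:} for each compact set $K$ there is $M>0$ such
 that $\B_t(\phi+\lambda)\le\B_t(\phi)+M\lambda$ on $K$, for all
 $\phi\in\Fbb_{t+1}$ and all constants $\lambda\ge0$.
\item[(h)] \textbf{Properness:} $D_t\neq\emptyset$, and $V_t=+\infty$ outside
 $D_t$.
\item[(i)] \textbf{Compactness:} for each compact set $K\subset D_t$ there is a
 compact set $C\subset D_{t+1}$ such that
 $\B_t(\phi+\lambda+\delta_C)\le\B_t(\phi+\lambda)$ on $K$, for all
 $\phi\in\Fbb_{t+1}$ and all constants $\lambda\ge0$.
\end{itemize}
\end{assumption}

\begin{algo}[TDP]
Start from $F_0^0=\dots=F_T^0=\emptyset$. Iteration $k\ge0$ has two phases.

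\noindent\emph{Forward phase.} From $(F_t^k)_t$, an \emph{Oracle} produces
compact sets $K_t^k\subset D_t$ and a probability measure with support
$K_0^k\times\dots\times K_T^k$. The \emph{trial points} $x_t^k\in K_t^k$ are
drawn from this measure.

\noindent\emph{Backward phase.} For $t=T,\dots,0$, the \emph{target} is
\[
 g_t^{k+1}=\psi\quad\text{if }t=T,\qquad
 g_t^{k+1}=\B_t(V_{t+1}^{k+1})\quad\text{if }t<T.
\]
A \emph{compatible selection function} returns $\phi_t^{k+1}\in\Fb_t$ such that
\begin{equation}\label{eq:cut}
 \phi_t^{k+1}\preceq g_t^{k+1}\quad\text{(validity)},\qquad
 \phi_t^{k+1}(x_t^k)=g_t^{k+1}(x_t^k)\quad\text{(tightness)}.
\end{equation}
Put $F_t^{k+1}=F_t^k\cup\{\phi_t^{k+1}\}$ and $V_t^{k+1}=\vopt_{F_t^{k+1}}$.
\end{algo}

By (a), (d) and (e), the functions $\phi_t^k$, $V_t^k$ and $g_t^k$ belong to
$\Fbb_t$ for $k\ge1$. The sequence $(V_t^k)_k$ is monotone. We define
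\[
 V_t^*=\lim_kV_t^k=\opt_{k\ge1}\phi_t^k\quad\text{on }D_t,
 \qquad\qquad K_t^*=\limsup_kK_t^k,
\]
and we extend $V_t^*$ by $+\infty$ outside $D_t$.

Say that a random sequence $(y^k)$ in a Euclidean space \emph{explores} a random
set $K$ if, for each $r'>0$, there is $r>0$ such that, for each point $z$,
almost surely
\begin{equation}\label{eq:explore}
 z\in K+r\mathbb B\ \Longrightarrow\ z\in\limsup_kB(y^k,r').
\end{equation}

\begin{assumption}[Trial point assumption]\label{ass:trial}
For each $t$, the sequence $(x_t^k)_k$ explores $K_t^*$.
\end{assumption}

\begin{lemma}\label{lem:cluster}
If $(y^k)$ explores $K$, then almost surely all points of $K$ are cluster points
of $(y^k)$.
\end{lemma}

\begin{proof}
For each integer $m\ge1$, let $r_m$ correspond to $r'=1/m$. We may take
$r_m\le1/m$. Outside a single null set, \eqref{eq:explore} holds for all these
pairs of radii and all $z$ with rational coordinates. Given $x\in K$ and $m$,
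choose such a $z$ within $r_m$ of $x$. Then $\liminf_k\|z-y^k\|\le1/m$, so
$\liminf_k\|x-y^k\|\le2/m$. Let $m\to\infty$.
\end{proof}

\section{Almost sure convergence on the accumulation sets}
\label{sec:convergence}

The next two lemmas hold for every run of the algorithm, under
Assumption~\ref{ass:structure}.

\begin{lemma}[The limit function]\label{lem:limit}
We have $\phi_t^k\preceq V_t^*\preceq V_t$ for all $t$ and all $k\ge1$. Moreover
$V_t^*\in\Fbb_t$, and $V_t^k\to V_t^*$ uniformly on each compact set
$C\subset D_t$.
\end{lemma}

\begin{proof}
Validity gives $\phi_T^k\preceq V_T$. If $\phi_{t+1}^k\preceq V_{t+1}$ for all
$k$, then $V_{t+1}^k\preceq V_{t+1}$, so validity and (f) give
$\phi_t^k\preceq\B_t(V_{t+1}^k)\preceq V_t$. Thus $\phi_t^k\preceq V_t$ for all
$t$ and $k$. The first claim follows, since $V_t^*$ equals $\opt_k\phi_t^k$ on
$D_t$ and $V_t$ elsewhere. In particular $V_t^*$ is finite on $D_t$, and it
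belongs to $\Fbb_t$ by (b).

For $\varepsilon>0$, the sets
$\{y\in C:|V_t^k(y)-V_t^*(y)|\ge\varepsilon\}$ are compact by (c). They decrease
with $k$ and have empty intersection, so they are empty for large $k$.
\end{proof}

\begin{lemma}[The limit of the targets]\label{lem:local}
Let $t<T$ and $x\in D_t$. If $\chi^k,\chi\in\Fbb_{t+1}$ and $\chi^k\to\chi$
uniformly on compact subsets of $D_{t+1}$, then
$\B_t(\chi^k)(x)\to\B_t(\chi)(x)$. In particular,
$g_t^k(x)\to\B_t(V_{t+1}^*)(x)$.
\end{lemma}

\begin{proof}
Take $M$ and $C$ from (g) and (i) with $K=\{x\}$, and let $\varepsilon>0$. For
large $k$ we have $|\chi^k-\chi|\le\varepsilon$ on $C$. Then (f), (i) and (g)
give, in this order,
\[
 \B_t(\chi^k)(x)\le\B_t(\chi+\varepsilon+\delta_C)(x)
 \le\B_t(\chi+\varepsilon)(x)\le\B_t(\chi)(x)+M\varepsilon.
\]
The same holds with $\chi^k$ and $\chi$ exchanged, which proves the convergence.
By Lemma~\ref{lem:limit}, this applies to $\chi^k=V_{t+1}^k$ and
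$\chi=V_{t+1}^*$.
\end{proof}

We can now state the optimality condition and the theorem, which are
Definition~11 and Theorem~13 of~\cite{ACT}.

\begin{definition}[Optimal sets]
Given functions $L_0,\dots,L_T$, sets $S_0,\dots,S_T$ are
\emph{$(L_t)$-optimal} if $\B_t(L_{t+1}+\delta_{S_{t+1}})=\B_t(L_{t+1})$ on
$S_t$ for each $t<T$.
\end{definition}

\begin{theorem}[Convergence of TDP]\label{thm:main}
Let Assumptions~\ref{ass:structure} and~\ref{ass:trial} hold. Suppose that the
sets $K_t^*$ are almost surely $(V_t)$-optimal if $\opt=\inf$, and almost surely
$(V_t^*)$-optimal if $\opt=\sup$. Then, almost surely, $V_t^*=V_t$ on $K_t^*$
for all $t\in\ce{0,T}$.
\end{theorem}

\begin{proof}
Put $(L_t,U_t)=(V_t,V_t^*)$ if $\opt=\inf$, and $(L_t,U_t)=(V_t^*,V_t)$ if
$\opt=\sup$. Then $L_t\le U_t$ by Lemma~\ref{lem:limit}. Fix a run in which the
sets $K_t^*$ are $(L_t)$-optimal and each $K_t^*$ consists of cluster points of
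$(x_t^k)_k$. By Lemma~\ref{lem:cluster}, almost every run is of this kind.

We use backward induction on $t$. Both $V_t$ and $V_t^*$ equal $+\infty$ outside
$D_t$, so let $x\in K_t^*\cap D_t$.

\noindent$\bullet$ \emph{The targets $g_t^k(x)$ converge to $V_t(x)$.} This is
clear for $t=T$. For $t<T$, the induction hypothesis gives
\begin{equation}\label{eq:sandwich}
 L_{t+1}\le U_{t+1}\le L_{t+1}+\delta_{K_{t+1}^*}.
\end{equation}
Apply $\B_t$ and evaluate at $x$. The two ends agree by optimality, so by (f) we
have $\B_t(L_{t+1})(x)=\B_t(U_{t+1})(x)$. In other words
$\B_t(V_{t+1}^*)(x)=V_t(x)$, and Lemma~\ref{lem:local} gives the claim.

\noindent$\bullet$ \emph{One basic function bounds the error.} The functions
$\phi_t^{k+1}$ and $g_t^{k+1}$ lie in $\Fbb_t$ and agree at $x_t^k\in D_t$. By
(c), they differ at $x$ by at most $2\,\omega_{t,x}(\|x-x_t^k\|)$. By
Lemma~\ref{lem:limit}, $V_t^*(x)$ lies between $\phi_t^{k+1}(x)$ and $V_t(x)$.
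Hence, for every $k$,
\[
 |V_t(x)-V_t^*(x)|\le|V_t(x)-\phi_t^{k+1}(x)|
 \le|V_t(x)-g_t^{k+1}(x)|+2\,\omega_{t,x}(\|x-x_t^k\|).
\]
Along a subsequence with $x_t^k\to x$, the right-hand side tends to $0$. Thus
$V_t^*(x)=V_t(x)$.
\end{proof}

\section*{Conclusion}

The convergence of TDP reduces to an estimate at one state for one basic
function. Upper and lower approximations need no separate treatment, because in
both cases the hypothesis is optimality for the smaller of $V_t$ and $V_t^*$.
Tightness is used only in the last estimate. The theorem therefore remains true
for valid basic functions that satisfy the equality in~\eqref{eq:cut} only up to
an error tending to zero, since this error is simply added to the right-hand
side.

\appendix

\section{Comparison with the original statement}\label{app}

\subsection{Values outside the domain}

In~\cite[Proposition~9]{ACT}, the function $V_t^*$ is specified only on $D_t$.
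We check that the equality on $K_t^*\cap D_t$ holds whichever extension
$\widetilde V_t$ is used in the hypothesis of Theorem~\ref{thm:main}. Only the
case $\opt=\sup$ is concerned.

In the induction step, let $W$ equal $V_{t+1}$ on $D_{t+1}$ and
$\widetilde V_{t+1}$ elsewhere. Replace~\eqref{eq:sandwich} by
$\widetilde V_{t+1}\le W\le\widetilde V_{t+1}+\delta_{K_{t+1}^*}$, which gives
$\B_t(\widetilde V_{t+1})(x)=\B_t(W)(x)$. Now $V_{t+1}\in\Fbb_{t+1}$ by (a), (d)
and (e), so $W$ and $\widetilde V_{t+1}$ both lie in $\Fbb_{t+1}$ by (b). By
Lemma~\ref{lem:local}, applied to a constant sequence, two members of
$\Fbb_{t+1}$ that agree on $D_{t+1}$ have the same Bellman image at $x$. Hence
$\B_t(V_{t+1}^*)(x)=V_t(x)$, and the proof continues unchanged.

\subsection{Order preserving operators}

In~\cite{ACT}, property (f) is spelled out for members of $\Fbb_{t+1}$, but the
proofs of Proposition~10 and Lemma~12 also apply it to functions of the form
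$\phi+\delta_K$. We have therefore stated it without restriction, in which form
it holds for every operator~\eqref{eq:operator}. With the narrower wording the
theorem would be false.

\begin{example}\label{ex:order}
Let $T=1$, $\X=\R$, $\opt=\inf$, $\psi=0$ and $\B_0(\phi)\equiv\phi(0)$, so that
$V_0=V_1=0$. Let $\Fb_t=\Fbb_t$ be the set of $1$-Lipschitz maps from $\R$ to
$[0,2]$. Assumption~\ref{ass:structure} holds with $M=1$ and $C=\{0\}$. For a
target $g$ and a trial point $x$, select $y\mapsto\min(2,g(x)+|y-x|)$, which is
valid and tight.

Now change $\B_0$ at one argument by setting $\B_0(\delta_{\{1\}})\equiv0$. This
affects only (f), which still holds on $\Fbb_1$. The constant sets $K_0^k=\{0\}$
and $K_1^k=\{1\}$ are then $(V_t)$-optimal, and Assumption~\ref{ass:trial}
holds. But $g_0^k\equiv1$, so $V_0^*(0)=1\ne V_0(0)$.
\end{example}

\subsection{Trial points}

The trial point assumption of~\cite{ACT} is explained there one time step at a
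time, as in Assumption~\ref{ass:trial}. Its formula, however, involves the
vectors $x^k=(x_0^k,\dots,x_T^k)$. It can be read as saying that $(x^k)$
explores a subset $K$ of $\X^{T+1}$, either $\prod_tK_t^*$ or
$\limsup_k\prod_tK_t^k$. The proof in~\cite{ACT} identifies these two sets.

Either reading implies Assumption~\ref{ass:trial} as soon as $K$ projects onto
each $K_t^*$. Indeed, by Lemma~\ref{lem:cluster} and projection, almost surely
every point of $K_t^*$ is then a cluster point of $(x_t^k)_k$, and this
gives~\eqref{eq:explore} with $r=r'/2$. The first set has the required
projections whenever it is nonempty. The second has them, by the
Bolzano--Weierstrass theorem, whenever the sets $K_t^k$ stay bounded, as they do
in Sections~4 and~5 of~\cite{ACT}. Without the condition on projections, both
readings can be vacuous and the theorem would be false.

\begin{example}
Take the data of the first paragraph of Example~\ref{ex:order}. When $F_0$ has
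$j$ elements, let the Oracle return $K_0=\{j\}$, $K_1=\{0,1\}$ and the measure
giving mass $2^{-j-2}$ to $(j,1)$. The targets $g_0^k$ are constants in $[0,1]$,
so $\phi_0^{k+1}$ has $x_0^k$ as its only minimizer. By induction, these
functions are distinct and $K_0^k=\{k\}$. Thus $K_0^*=\emptyset$ and
$K_1^*=\{0,1\}$. Both candidates for $K$ are empty, and optimality holds
trivially. With probability at least $1-\sum_{k\ge0}2^{-k-2}=1/2$, all the
points $x_1^k$ equal $0$, and then $V_1^*(1)=1\neq V_1(1)$.
\end{example}

\end{document}
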